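\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\leq{\leqslant}
\def\geq{\geqslant}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}

\begin{document}

\begin{center}
{\LARGE Inhibitory Integrate and Fire Networks with\\[1ex] Infinitely Many Limit Cycles, or None,\\[1ex] on Open Sets of Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the global dynamics of finite networks of leaky integrate and fire neurons, with instantaneous inhibitory synapses and a lower bound on the membrane potential. Inhibitory networks are expected to settle, for generic parameters, on finitely many limit cycles. We prove that, for suitable connection graphs, this fails on open sets of parameters. Perturbations may act independently on every neuron and every existing synapse, but they create no new synapse. On a first open set, every network has infinitely many limit cycles, one for each nonempty binary word, and they attract all the orbits. On a second open set, no network has a periodic orbit. All its orbits are attracted by one stable aperiodic orbit, along which one neuron emits a Borel normal sequence of spikes and another has no firing rate. Both results follow from a theorem which realizes a class of discontinuous maps as the global dynamics of open sets of inhibitory networks.
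\end{abstract}

\section{Introduction}

A network of pulse-coupled neurons is usually written as
\begin{equation}\label{model}
\dot V_i=f_i(V_i)+\sum_j h_{ji}(V_i)\,\delta(t-t_j).
\end{equation}
The neuron $j$ fires at the times $t_j$ when its potential reaches a threshold $\theta>0$, and it is then reset to $0$. For leaky integrate and fire (IF) neurons, $f_i(V)=\gamma(\beta-V)$ with $\beta>\theta$, and the jumps $h_{ji}$ are constants. When all the jumps are negative, each new spike time is an average of earlier ones, up to a delay. Small timing errors are therefore not amplified as long as the order of the spikes is preserved \cite{JMT}.

This property supports a simple picture of inhibitory networks: for typical parameters, the orbits end on finitely many limit cycles, and irregular firing is transient. Jin \cite{J} proved convergence to periodic spike sequences under global inhibition. Catsigeras, Rovella and Budelli \cite{CRB} proved that finitely many limit cycles is the topologically generic situation in a class of return maps modeling completely connected inhibitory networks. Cessac \cite{C} obtained generic finiteness for discrete time IF networks. For arbitrary graphs, in a model with delays, Jahnke, Memmesheimer and Timme \cite{JMT} argued that the irregular trajectories converge to periodic orbits. The transients can be very long, a phenomenon known as stable chaos \cite{ZLPT,PT}.

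Catsigeras and Guiraud \cite{CG} asked whether the results of \cite{C} survive in continuous time. They studied (\ref{model}) for identical IF neurons whose potential is bounded below by a constant $\alpha<0$. When all pairs of neurons interact strongly enough, they proved that the stable points are attracted by countably many limit cycles, and they expected this number to be finite for most parameters. They left open the description of the remaining dynamics.

We show that, on general graphs, generic finiteness and generic periodicity both fail in this model, even without excitation. An \emph{$\eps$-perturbation} of a network changes each $f_i$ and each existing $h_{ji}$ independently, by less than $\eps$, and keeps the graph. Attraction and stability refer to spike times. Section \ref{secmodel} gives the precise definitions.

Each of our networks has two distinguished neurons $R$ and $S$. We call an orbit \emph{exceptional} if, from some time on, $S$ fires only at instants when $R$ fires. Such orbits cannot be avoided for identical neurons, which can always fire all together.

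\begin{Theorem}\label{main}
Let $\gamma>0$ and $-\theta<\alpha<0<\theta<\beta$. There exist two finite networks $\mathcal N_1$, $\mathcal N_2$ of identical inhibitory IF neurons with these constants, and $\eps>0$, with the following properties.
\begin{enumerate}
\item[1)] For every $\eps$-perturbation of $\mathcal N_1$ there are $\Lambda>0$ and pairwise distinct limit cycles $\mathcal L_w$, indexed by the nonempty binary words $w$, with least periods $(|w|+1)\Lambda$. Every non-exceptional orbit is asymptotic to one of them.
\item[2)] For every $\eps$-perturbation of $\mathcal N_2$ there are $\Lambda>0$ and a stable aperiodic orbit to which every non-exceptional orbit is asymptotic. Along every non-exceptional orbit, the spike counts of one neuron in suitable consecutive intervals of length $\Lambda$ form a Borel normal binary sequence. The number $n(t)$ of spikes of another neuron in $[0,t]$ satisfies
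\[
\liminf_{t\to\infty}\frac{n(t)}{t}=\frac1{3\Lambda},\qquad
\limsup_{t\to\infty}\frac{n(t)}{t}=\frac1{2\Lambda}.
\]
\item[3)] In both cases, if the free period of $S$ is shorter than that of $R$, there is no exceptional orbit.
\end{enumerate}
\end{Theorem}

The condition in 3) is open, and it is obtained by slightly increasing the current received by $S$. Thus 1) and 2) describe \emph{every} orbit of \emph{every} network in two nonempty open sets. In the second set there is no periodic orbit, and stable irregular firing with positive entropy lasts forever in a finite network. Without the condition in 3), the theorem also applies to identical neurons, for an open set of weights on the given graph.

Positive entropy was known for particular piecewise contracting maps \cite{KR,CGMU}. Infinitely many sinks occur for locally generic smooth maps \cite{N,B}, and at special parameters of piecewise affine maps \cite{Si}, through mechanisms that involve saddles. Here the phenomena hold at all the points of an open set, and no expansion is involved. Our graphs are not complete, so there is no conflict with the theorems of \cite{J,CRB,CG}. The lower bound $\alpha$ and the absence of delays are both used in the proof.

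Theorem \ref{main} follows from a realization result, Theorem \ref{real}, stated in Section \ref{secmodel}. Its proof must overcome two difficulties. The initial state is arbitrary, so Section \ref{secclock} builds a clock which starts by itself. The parameters are unknown, whereas infinitely many cycles require time intervals to be stored with no error. In Section \ref{secop} we send all the spikes that carry information through the same neurons, in different cyclic orders, so that the unknown delays cancel exactly. Section \ref{secasym} completes the proofs.

Several ideas come from other subjects. Computing with spike time differences goes back at least to Maass \cite{M}, and our delay, maximum and race operations are like those of temporal logic circuits \cite{Sm}. Cancelling mismatch by rotating components is the principle of dynamic element matching in electronics \cite{vdP}. Recovery from an arbitrary state is self-stabilization in the sense of Dijkstra \cite{D}. The normal sequence is essentially that of Champernowne \cite{Ch}.

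\section{Inhibitory integrate and fire networks}\label{secmodel}

\subsection{Definition of the model}

We fix $\gamma>0$ and $-\theta<\alpha<0<\theta<\beta$. A network has a finite set $I$ of neurons and a set $E$ of synapses $(j,i)$, with $j\neq i$. Its state belongs to $[\alpha,\theta)^I$.

\medskip
\noindent{\bf Sub-threshold regime.} We have $\dot V_i=f_i(V_i)$, where $f_i$ is continuous and positive on $[\alpha,\theta]$.

\medskip
\noindent{\bf Firing regime.} At time $t$, the neurons of $J=\{i:V_i(t^-)=\theta\}$ fire, and
\[
V_i(t)=0\ \ (i\in J),\qquad
V_i(t)=\max\Big\{\alpha,\ V_i(t^-)+\!\!\sum_{j\in J,\ (j,i)\in E}\!\! h_{ji}(V_i(t^-))\Big\}\ \ (i\notin J).
\]
The functions $h_{ji}$ are negative and of class $C^1$.

\medskip
A network is \emph{homogeneous} if $f_i(V)=\gamma(\beta-V)$ for all $i$ and each $h_{ji}$ is a constant $H_{ji}<0$. This is the inhibitory case of the model of \cite{CG}.

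\begin{Definition}
An \emph{$\eps$-perturbation} of a homogeneous network is a network with the same $I$ and $E$ such that $\|f_i-\gamma(\beta-\cdot)\|_{C^0}<\eps$ for all $i\in I$ and $\|h_{ji}-H_{ji}\|_{C^1}<\eps$ for all $(j,i)\in E$.
\end{Definition}

This includes independent small changes of all the leaks, currents and nonzero weights. Put
\[
T_i(V)=\int_V^\theta\frac{dW}{f_i(W)},\qquad P_i=T_i(0),\qquad Q_i=T_i(\alpha)>P_i .
\]
Without input, a neuron with potential $V$ fires after a time $T_i(V)$. Thus $P_i$ is its free period, and with inhibition its interspike intervals are at least $P_i$. In a homogeneous network we write $T,P,Q$.

A synapse of weight $-2(\theta-\alpha)$, or its perturbation, is called \emph{strong}. The other synapses are called \emph{weak}. For small $\eps$, a spike through a strong synapse leaves the target at $\alpha$, unless the target fires at that very instant. We say that the spike \emph{restarts} the target. In all our networks, each neuron receives at most one weak synapse.

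\subsection{Spike times and stability}

\begin{Definition}
Two orbits are \emph{asymptotic} if there is $s\in\mathbb R$ with the following property. For each neuron, after finitely many spikes are deleted, its two spike trains are both empty, or they are sequences $(t_j)$, $(t'_j)$ with $t'_j-t_j\to s$.

The orbit of a state is \emph{stable} if, for every $\nu>0$, the orbits of all sufficiently near states are asymptotic to it, and their spikes correspond to its spikes, neuron by neuron, with time differences less than $\nu$. A \emph{limit cycle} is a periodic orbit which is stable from each of its states.
\end{Definition}

Unlike the definition of a stable point in \cite{CG}, this does not require the admissible perturbations to have a uniform size along the orbit.

The next lemma is the averaging property of \cite{JMT}.

\begin{Lemma}\label{kick}
Suppose that the neuron $i$ is restarted, or fires, at time $s$. Suppose that its only input before its next spike is a weak spike at time $t>s$, which takes its potential from $Y$ to $Y+h(Y)>\alpha$. Then its firing time $G(s,t)$ commutes with time translations, and
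\[
\partial_sG=1-\partial_tG=\frac{(1+h'(Y))\,f_i(Y)}{f_i(Y+h(Y))}.
\]
On compact sets of admissible $t-s$, both derivatives lie in $(0,1)$ when $\eps$ is small.
\end{Lemma}

\begin{proof}
We have $G=t+T_i(Y+h(Y))$, where $Y$ depends only on $t-s$ and $\partial_sY=-f_i(Y)$. This gives the formula. As $\eps\to0$, its right side tends uniformly to $(\beta-Y)/(\beta-Y+|H|)$, where $H$ is the unperturbed weight.
\end{proof}

\begin{Lemma}\label{cont}
Suppose that each neuron receives at most one weak synapse, and that along some orbit no neuron receives a spike at an instant when it fires. If $t$ is not a firing time, then the spike times in $[0,t]$ depend continuously on the initial state at that orbit.
\end{Lemma}

The proof is in Appendix \ref{appcont}.

\subsection{Circuits and their realization}

A \emph{mean} is a continuous function $m:[0,2]^2\to[0,2]$, strictly increasing in each variable, with $m(y,y)=y$. If $y\neq y'$, then $m(y,y')$ lies strictly between $y$ and $y'$.

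\begin{Definition}
A \emph{circuit} has $d$ inputs, the constants $0$ and $1$, and a finite list of gates. Each gate computes, from earlier quantities, either $m(y,y')$ or the \emph{selection}
\[
\operatorname{sel}(y,y';s,s')=\begin{cases}s&\text{if }y\leq y',\\ s'&\text{if }y>y'.\end{cases}
\]
A list of $d$ of these quantities forms the output. For each mean $m$, the circuit defines a map $F_m:[0,2]^d\to[0,2]^d$.

A point is \emph{clean} if it belongs to $[0,2)^d$ and no selection has $y=y'$ at this point. An orbit of $F_m$ is \emph{absorbing} if each of its points is clean and has a neighborhood on which some iterate of $F_m$ is constant.
\end{Definition}

\begin{Theorem}\label{real}
For every circuit there are $\eps>0$ and a homogeneous network, with two neurons $R,S$ and one readout neuron for each selection, such that every $\eps$-perturbation admits a mean $m$ and a number $\Lambda>0$ with the following properties.
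\begin{enumerate}
\item[a)] The spike trains of every non-exceptional orbit determine, for large $n$, times $t_n$ and points $x^n\in[0,2]^d$ with
\[
t_{n+1}=t_n+\Lambda,\qquad x^{n+1}=F_m(x^n).
\]
We call $(x^n)$ the code of the orbit. The readout of a selection fires once in $[t_n,t_{n+1})$ if that selection has $y>y'$ at $x^n$. Otherwise it is silent in this interval.
\item[b)] Two orbits whose codes have a common tail are asymptotic.
\item[c)] Every orbit of $F_m$ has a common tail with a code. Every periodic orbit of $F_m$, of least period $p$, is the code of a periodic orbit of least period $p\Lambda$.
\item[d)] If a tail of the code is absorbing, the orbit is stable from each of its sufficiently late states.
\item[e)] If $P_S<P_R$, there is no exceptional orbit.
\end{enumerate}
\end{Theorem}

The perturbation changes $m$ and $\Lambda$, but it does not change the circuit.

\section{A self-starting clock}\label{secclock}

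We choose the unit of time so that $P$ is an integer $K\geq100$ and $Q\geq K+100$. Let $k$ be a large integer and $L=kK$. The clock contains a \emph{tick} neuron $C_j$ for each $j\in\mathbb Z/L\mathbb Z$, which is meant to fire at the times $j$ modulo $L$. It has three layers.

\medskip
\noindent{\bf The pacemaker.} The neuron $R$ receives a single synapse, of small weight $-\omega$, from a neuron specified in Section \ref{wiring}. No other synapse enters the clock from outside.

\medskip
\noindent{\bf The counters.} Each of the neurons $S_0=S,S_1,\dots,S_{k-1}$ receives a weak synapse from $R$. Its weight is $-(\theta-\zeta_i)$ for $S_i$, with $\zeta_i>0$ small. For $i\geq1$ there is also a strong synapse from $S_{i-1}$ to $S_i$. We set $C_{-iK}=S_i$.

\medskip
\noindent{\bf The other ticks.} Suppose that $j$ is not a multiple of $K$, and let $a$ be the largest multiple of $K$ with $a\leq j-Q$. The neuron $C_j$ receives a strong synapse from every counter, except those whose tick index lies in $(a,j)$ modulo $L$. If $a<j-Q$, it also receives a weak synapse from $C_{a+K}$. The weight is chosen to change the remaining time $T(V)$ from $Q-K$ to $j-a-K$. This is possible because $Q-K<j-a-K<Q$.

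\medskip
A spike of $S$ is \emph{proper} if it comes after some spike of $R$ and coincides with none. On a non-exceptional orbit, let $\tau_0$ be the time of the spike of $R$ which follows the first proper spike of $S$. Let $\tau_n$ be the time of the $nk$-th spike of $R$ after $\tau_0$.

\begin{Proposition}\label{clock}
For every large $k$, the numbers $\zeta_i$ can be chosen so that the following holds for all small $\omega$ and $\eps$, whatever the rest of the network does.
\begin{enumerate}
\item[i)] If $P_S<P_R$, no orbit is exceptional.
\item[ii)] There is $n_1$ such that, on every non-exceptional orbit and for $n\geq n_1$, the tick spikes in $[\tau_n-L-\frac12,\tau_n+2L+\frac12]$ are exactly the following: one spike of $C_j$ within $1/10$ of $\tau_n+j$, for each integer $j\in[-L,2L]$.
\item[iii)] The time of such a spike of $C_j$ is a continuous function of the preceding $2k$ spike times of $R$. This function depends only on $C_j$ and commutes with translations.
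\end{enumerate}
\end{Proposition}

The proof is in Appendix \ref{appclock}. The inhibition from $R$ almost cancels the rise of a counter during one period. The counter therefore needs a prescribed number of periods to reach the threshold. It does so just before a spike of $R$, which then sends it to $\alpha$ and erases its past.

\section{Exact operations on spike times}\label{secop}

\subsection{Cells}

Fix an integer $M$ with $2Q+K<M<3Q-10$ whose residue modulo $K$ belongs to $[10,K-10]$.

A \emph{cell} has two \emph{ports} $u,v$, an intermediate neuron $v'$ and an \emph{output} $z$. The synapses $u\to z$ and $v\to v'$ are strong. The synapse $v'\to z$ is weak, and its weight $H$ is defined by $T(H)=D_0-2Q$. Here $D_0\in[M,M+1]$ is the \emph{nominal delay} of the cell.

The intended operation is as follows. The ports $u$ and $v$ are restarted at times $s$ and $t$, with $|s-t|\leq1$. The neuron $u$ fires twice, and its second spike restarts $z$ at time $s+Q_u+P_u$. The neurons $v$ and $v'$ fire once, so that $z$ receives a weak spike at time $t+Q_v+Q_{v'}$. Then $z$ fires.

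\begin{Lemma}\label{cell}
For small $\eps$, a cell operating in this way fires its output at time $D+\widetilde m(s,t)$. The constant $D$ tends to $D_0$ as $\eps\to0$. The function $\widetilde m$ is continuous, is strictly increasing in each variable, commutes with translations, and satisfies $\widetilde m(t,t)=t$.
\end{Lemma}

\begin{proof}
Consider first the homogeneous cell with $s=t$. The weak spike reaches $z$ a time $Q-K$ after its restart, when its potential is $0$. So $z$ fires at $t+2Q+T(H)=t+D_0$.

For $|s-t|\leq1$, the remaining time of $z$ just before the weak spike is within $1$ of $K$. By Lemma \ref{kick}, just after this spike it is within $1$ of $D_0-2Q<Q-9$. The lower bound is therefore not reached, and this persists for small $\eps$. Define $D$ as the firing time for $s=t=0$, and apply Lemma \ref{kick}.
\end{proof}

We call $D$ the \emph{delay} of the cell. Different cells may have different $D$ and $\widetilde m$. For a cell started at time $0$, we call
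\begin{equation}\label{windows}
u:[0,Q+K],\qquad v:[0,Q],\qquad v':[Q,2Q],\qquad z:[Q+K,M]
\end{equation}
the \emph{windows} of its neurons. These are the nominal intervals during which they must not be disturbed.

\subsection{From a circuit to a list of operations}\label{list}

We use \emph{tokens} numbered $0,\dots,r$, with values $X_0=0$ and $X_l\geq0$. The value of a token will be the delay of a spike with respect to the spike of token $0$. Write $\langle X,X'\rangle=X$ if $X\leq X'$, and $\langle X,X'\rangle=0$ otherwise. Given $c>0$ and a function $\widetilde m$ as in Lemma \ref{cell}, the \emph{operations} are
\begin{itemize}
\item the assignments $X_i:=\max(X_j,X_{j'})$, for $i\geq1$;
\item the averaging $X_1:=\widetilde m(X_1,X_2)$;
\item the shift $X_1:=X_1+c$;
\item the race $X_1:=\langle X_1,X_2\rangle$;
\item three distinct idle operations, which change nothing.
\end{itemize}
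Assignments include copies, so the other operations can be applied to any tokens.

A number $y\in[0,2]$ is represented by the value $c(1+y)\in[c,3c]$. The constants are obtained from $X_0$ by shifts. Averaging represents the mean
\begin{equation}\label{mean}
m(y,y')=c^{-1}\,\widetilde m(cy,cy').
\end{equation}
For $Y,Y',Z,Z'\in[c,3c]$, a selection is computed by
\begin{equation}\label{select}
A=\langle Y+3c,\,Y'+3c\rangle,\qquad A'=\langle A+4c,\,5c\rangle,\qquad
\max\big(\langle Z,A\rangle,\langle Z',A'\rangle\big).
\end{equation}
Indeed, if $Y\leq Y'$, then $A\geq4c$ and $A'=0$, and the result is $Z$. Otherwise $A=0$ and $A'=4c$, and the result is $Z'$. Only the first race in (\ref{select}) can compare equal values.

Given a circuit, take $r$ large and reserve $d$ \emph{data tokens}. Form a list of operations which does the following.
\begin{enumerate}
\item It replaces each data value $X$ by $\max(c,\langle X,3c\rangle)$. This belongs to $[c,3c]$, and it equals $X$ if $X\in[c,3c]$.
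\item It evaluates the gates.
\item It copies the results to the data tokens and sets the other tokens to $0$.
\end{enumerate}
The list does not depend on $c$ or $\widetilde m$. For arbitrary nonnegative initial values, it has these properties:
\begin{itemize}
\item[(P1)] Every value that occurs is an initial value or is at most $10c$. Averaging is applied only to values in $[c,3c]$.
\item[(P2)] The final data represent a point of $[0,2]^d$. This point is $F_m(x)$ if the initial data represent $x$.
\item[(P3)] If the initial data represent a clean point, no race compares equal values.
\end{itemize}
We insert idle operations so that the list begins and ends with an idle operation, and so that cyclically consecutive operations are different. We also arrange that its length $\sigma$ is a large multiple of $K$.

Put $N=2r+1$ and $L=\sigma NM$. We use the clock with $k=L/K$. The interval $[0,L]$, called a \emph{round}, is divided into $\sigma$ \emph{stages}, one for each entry of the list. Each stage is divided into $N$ \emph{beats} of length $M$.

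\subsection{The network}\label{wiring}

To \emph{wire} an output to a port means to join them by a strong synapse.

\medskip
\noindent{\bf Rings.} Each operation has one ring of $N$ cells, indexed by $\mathbb Z/N\mathbb Z$, which is used at all the occurrences of this operation. The output of each cell is wired to both ports of the next one. Put
\[
p_1=1,\qquad p_l=2l-2\quad(2\leq l\leq r),\qquad p_0=2r .
\]
The only adjacent pair among these positions is $(p_1,p_2)$. During the beat $b\in\{0,\dots,N-1\}$ of a stage, the token $l$ occupies the cell $p_l+b$ in the ring of that stage. Occupied cells are called \emph{active}. The cell $p_l$ is the \emph{entry} of token $l$, and the output of the cell $p_l-1$ is its \emph{exit}.

\medskip
\noindent{\bf Passing between rings.} Let $o\neq o'$ be two operations. In the ring $o'$, both ports of the entry of token $l$ are wired from the exits of tokens $0$ and $l$ in the ring $o$. There are two modifications. If $o'$ is $X_i:=\max(X_j,X_{j'})$, both ports of the entry of token $i$ are instead wired from the exits $0,j,j'$. If $o'$ is averaging, the port $v$ of the entry of token $1$ is instead wired from the exits $0,2$.

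\medskip
\noindent{\bf Shift.} In the shift ring, the entry of token $1$ has a \emph{twin}, with the same incoming wires and the same wires to the next cell. In the first beat of each shift stage, and only then, the twin is active in place of the entry.

\medskip
\noindent{\bf Race.} In the race ring there is a strong synapse from the exit of token $2$ to the exit of token $1$.

\medskip
\noindent{\bf Feedback.} One more cell, the \emph{relay}, is active only in the first beat of the round. It has the same incoming wires as the entry of token $0$ in the ring of the first stage. Its output sends the synapse of weight $-\omega$ to $R$.

\medskip
\noindent{\bf Control by the clock.} For each beat in which its cell is active, a neuron has a window, given by (\ref{windows}) translated to the beginning of that beat. The tick $C_j$ sends a strong synapse to every cell neuron whose windows are all at distance at least $3$ from $j$, modulo $L$. In addition:
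\begin{itemize}
\item $C_{-2}$ and $C_{-1}$ send strong synapses to the ports of the cells active in the first beat of the round;
\item $C_1$ and $C_2$ send strong synapses to the exits of the ring of the last stage.
\end{itemize}

\noindent{\bf Readouts.} For a given selection, let $j_*$ be the end of the stage which performs the first race in (\ref{select}). Its readout neuron receives strong synapses from the exit of token $1$ in the race ring, and from all $C_j$ with $j\notin(j_*-10,\,j_*+Q-7)$ modulo $L$.

\medskip
\noindent{\bf Choice of the constants.} Choose the $\zeta_i$ by Proposition \ref{clock}, and then choose $\omega$ small. Consider a homogeneous neuron $R$ which fires at time $0$ and receives a single spike, of weight $-\omega$, at time $M$. Let $\Lambda_0$ be the time of its $k$-th subsequent spike. For small $\omega$ we have $L<\Lambda_0<L+1/100$.

The nominal delay is $M$ for the relay, $\Lambda_0/(\sigma N)$ for the ring cells, and $\Lambda_0/(\sigma N)+1/100$ for the twin. This completes the homogeneous network. The number $\eps$ is chosen last, small enough for the finitely many requirements below.

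\medskip
Fix an $\eps$-perturbation. Let $\Lambda_o$ be the sum of the delays of the $N$ cells of the ring $o$, not counting the twin. Let $\Lambda$ be the sum of the $\Lambda_o$ over the $\sigma$ stages. Let $c$ be the delay of the twin minus the delay of the cell it replaces. Then $\Lambda\to\Lambda_0$ and $c\to1/100$ as $\eps\to0$. Finally, let $\widetilde m$ be the function of the entry of token $1$ in the averaging ring, and define $m$ by (\ref{mean}).

\subsection{The dynamics during one round}

\begin{Lemma}\label{round}
On a non-exceptional orbit, the following holds for every $n\geq n_1$.
\begin{enumerate}
\item[i)] Before they fire in the first beat after $\tau_n$, both ports of the entry of token $l$ are last restarted at a common time $t_n+X^n_l$. This time is within $1.1$ of $\tau_n$, and $X^n_l\geq X^n_0=0$. The time $t_n$ is the later of the spike of $C_{-1}$ and the spike, if any, of the exit of token $0$ at the end of the previous round.
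\item[ii)] Let $X'$ be the result of applying the list to $X^n$. At the end of the round, the exit of token $l$ fires at time $t_n+\Lambda+X'_l$, unless the spike of $C_1$ near $\tau_{n+1}$ comes strictly earlier. In that case the exit does not fire. All the other cell spike times of the round, measured from $t_n$, depend only on $X^n$.
\item[iii)] The output of the relay fires once in the round, at time $t_n+D_{\rm rel}$, where $D_{\rm rel}$ is its delay. A readout fires once if its race has $X_1>X_2$, and is silent otherwise.
\end{enumerate}
\end{Lemma}

\begin{proof}
We measure time from $\tau_n$. By Proposition \ref{clock}, the ticks are within $1/10$ of their nominal times in this round and in the adjacent ones.

\medskip
\noindent{\bf Step 1: silence outside the windows.} A neuron at $0$ or $\alpha$ needs a time larger than $K-1$ to fire. So a cell neuron is silent while consecutive ticks reach it, and the last of these ticks restarts it. In particular, an output can fire only for a beat in which its cell is active, between $2Q+K-6$ and $M+4$ units after the beginning of this beat. This does not depend on the earlier state of the cells.

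\medskip
\noindent{\bf Step 2: the beginning of the round.} By Step 1, the only outputs that can fire in $[-2,Q+K+5]$ are the exits of the last stage. They cannot fire after the spike of $C_1$. The ports of the cells active in the first beat are restarted by $C_{-1}$, and afterwards only by these exits.

The first operation is idle, so the two ports of an entry have the same wires. All the entries are wired from the exit of token $0$. This proves i). The ports of the relay are also last restarted at time $t_n$.

\medskip
\noindent{\bf Step 3: the beats.} We show by induction on the beats that the active cells operate as in Lemma \ref{cell}, with all their spikes within $2$ of the nominal times. The only spikes that can be missing are those suppressed by a race, or by $C_1$ at the end of the round.

As long as this bound holds, the ticks at distance at least $3$ from a window do not disturb the neuron. They also restart it before it can emit an extra spike. By Step 1, the only other spikes that affect a port come from cells active in the previous beat. Inside a stage, the only such cell wired to the port is the preceding cell of the same token. At the beginning of a stage, they are the cells of the prescribed exits of the previous ring, because consecutive stages use different rings.

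Only the last restart of a port matters. A port therefore receives the maximum of the values wired to it. A missing spike has the same effect as the value $0$, since token $0$ is always present and is the earliest. At the beginning of a stage, this performs an assignment, or presents $X_1$ and $X_2$ to the averaging cell. In every other passage through a cell the two ports are restarted simultaneously, and the cell adds exactly its delay.

During a stage, \emph{each token visits each position of the ring exactly once}. All the tokens are thus delayed by the same amount $\Lambda_o$, and their differences are preserved exactly. The one exception is token $1$ in a shift stage, which is delayed by $\Lambda_o+c$.

The race synapse joins the outputs of two adjacent cells. It can affect a window only when both cells are active. By the choice of the $p_l$, this happens only in the last beat of a race stage. At that moment the two scheduled firing times differ by exactly $X_1-X_2$. Hence the exit of token $1$ fires if $X_1\leq X_2$, equality included. Otherwise it is restarted, and the ticks keep it silent. So every stage performs its operation.

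It remains to check the bound. By i) and (P1), the quantity $t_n+X_l$ stays in $[-1.1,\,1.1+10c]$ for all the values that occur. For small $\eps$, the accumulated delays of the ring cells, and the delays inside a cell, differ from the nominal times by less than $1/10$. Every spike is therefore within $2$ of its nominal time. This closes the induction and proves ii) and the assertion on the relay.

\medskip
\noindent{\bf Step 4: the readouts.} A readout is restarted near $j_*-10$. If the exit of token $1$ does not fire near $j_*$, the readout fires near $j_*-10+Q$, and the ticks then silence it. If that exit fires, the readout is restarted after $j_*-2$. The ticks resume before $j_*+Q-5$, so it has no time to fire. The other spikes of that exit are at distance at least $M-2$ from $j_*$ and have no effect.
\end{proof}

\section{Asymptotic dynamics}\label{secasym}

\subsection{Locking of the clock and proof of Theorem \ref{real}}

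The tokens need a time $\Lambda$ to complete a round, and this time depends on the perturbation. We now show that the clock adopts it as its period.

Put $\varphi_n=t_n-\tau_n$. By Lemma \ref{round}, between $\tau_n$ and $\tau_{n+1}$ the neuron $R$ receives a single spike, at time $\tau_n+\varphi_n+D_{\rm rel}$. By the choice of $M$ modulo $K$, this time is away from the spikes of $R$ whenever $|\varphi_n|\leq2$. Lemma \ref{kick} gives $\tau_{n+1}-\tau_n=\Pi(\varphi_n)$, where $\Pi$ is of class $C^1$ on $[-2,2]$ and $0<\Pi'<1$. Hence
\[
\psi(\varphi)=\varphi+\Lambda-\Pi(\varphi)
\]
is an increasing contraction. In the homogeneous network $\Pi(0)=\Lambda_0=\Lambda$, so $\psi(0)=0$. For small $\eps$, the map $\psi$ therefore has a fixed point $\varphi_*$ with $|\varphi_*|<1/4$, and it maps $[-2,2]$ into itself.

\begin{Proposition}\label{lock}
There is $n_0$ such that, on every non-exceptional orbit and for all $n\geq n_0$,
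\[
|\varphi_n|<\tfrac12,\qquad \varphi_{n+1}=\psi(\varphi_n),\qquad t_{n+1}=t_n+\Lambda .
\]
Moreover, the data of $X^n$ represent a point $x^n\in[0,2]^d$, its other values are $0$, and $x^{n+1}=F_m(x^n)$.
\end{Proposition}

\begin{proof}
Let $n\geq n_1$, and let $\tau_{n+1}+\eta_n$ be the time of the spike of $C_{-1}$ near $\tau_{n+1}$. Then $-1.1\leq\eta_n\leq-0.9$. The exit of token $0$ is scheduled at $t_n+\Lambda=\tau_{n+1}+\psi(\varphi_n)$. By Lemma \ref{round},
\[
\varphi_{n+1}=\max\{\psi(\varphi_n),\eta_n\}\qquad\text{or}\qquad\varphi_{n+1}=\eta_n,
\]
and the first formula holds whenever $\psi(\varphi_n)\leq0.9$.

Since $\eta_n<\varphi_*$, induction gives $\varphi_{n_1+j}\leq\psi^j(2)$. After a bounded number of rounds, $\varphi_n$ and $\psi(\varphi_n)$ are thus smaller than $1/2$. From then on $\varphi_{n+1}\geq\psi(\varphi_n)$. Comparison with the iterates of $-2$ shows that, after another bounded number of rounds, $\varphi_n$ and $\psi(\varphi_n)$ are also larger than $-1/2$.

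The final values of a round belong to $[0,3c]$. So all the exits now fire strictly between the spikes of $C_{-1}$ and $C_1$, and their times pass unchanged to the next round. Property (P2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Part a) follows from Proposition \ref{lock} and Lemma \ref{round}. Part e) is Proposition \ref{clock} i).

\medskip
\noindent b) Let $n\geq n_0+3$, and measure the spike times of round $n$ from $t_n$. Those of the cells depend only on $x^n$. Those of $R$ are continuous functions of $\varphi_n$. By Proposition \ref{clock} iii), those of the ticks are continuous functions of $\varphi_{n-3}$, which determines the later phases. The same is true for the readouts, and $x^n$ determines which of them fire. Since $\varphi_n\to\varphi_*$ on every non-exceptional orbit, b) follows.

\medskip
\noindent c) Non-exceptional orbits exist: by Step 2 of Appendix \ref{appclock}, it is enough to start with $V_R=0$ and $V_S=\alpha$. Follow such an orbit until the time $\tau_{n+1}-3$, with $n\geq n_0$. The exits of the last stage have received their weak spikes and have not yet fired.

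Given $x\in[0,2]^d$, let $X$ have data representing $x$ and all its other values equal to $0$. Change the potentials of these exits so that they fire at the times $\tau_{n+1}+\varphi_*+X_l$. The clock and the relay are not modified, so Proposition \ref{clock} and the proof of Lemma \ref{round} apply to the continuation. Its successive data are $x,F_m(x),\dots$, and its phase is constantly $\varphi_*$.

If $x$ has least period $p$, the description in b) shows that all the spike trains eventually have period $p\Lambda$. In each round, every neuron fires or is restarted. Its potential is thus determined by the recent spikes, and the state is eventually periodic too. Any period preserves the spikes of $S$, so it is a multiple of $\Lambda$. It also preserves the code, so the least period is $p\Lambda$.

\medskip
\noindent d) Consider a late state of the orbit. From this state on, no neuron receives a spike at an instant when it fires. For the ticks this follows from Appendix \ref{appclock}, and for $R$ from the choice of $M$. For the cells and the readouts it follows from the margins in Lemma \ref{round} and Proposition \ref{lock}, together with (P3). So Lemma \ref{cont} applies on every bounded time interval.

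An orbit starting nearby therefore has a proper spike of $S$, and it is non-exceptional by Appendix \ref{appclock}. Number the rounds of both orbits from their corresponding first proper spikes. Proposition \ref{lock} applies to both with the same $n_0$, and their values of $t_{n_0}$, $\varphi_{n_0}$ and $x^{n_0}$ are as close as we wish.

The code is absorbing, so the two codes coincide after a fixed number of further rounds. The difference between the times $t_n$ is constant, and the difference between the phases $\varphi_n$ decreases to $0$. Lemma \ref{cont} controls the spike times in the first rounds, and the description in b) controls all the later ones. This proves stability.
\end{proof}

\subsection{Two circuits}

Let $m$ be any mean. Define $q_0=0$ and $q_{j+1}=m(q_j,1)$. This sequence increases strictly to $1$, the only fixed point of $m(\cdot,1)$. So do the iterates of any other point of $[0,1)$.

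Define nondegenerate intervals, indexed by binary words, by $I_\emptyset=[0,1]$ and
\[
I_{w0}=[a,m(a,b)],\qquad I_{w1}=[m(a,b),b]\qquad\text{if } I_w=[a,b].
\]
The point $x_w=m(a,m(a,b))$ is interior to $I_{w0}$. For $n\geq1$ put $y_n=m(q_{n-1},q_n)$. We order the nonempty words by length and then lexicographically, and we denote by $w^+$ the successor of $w$.

Both circuits act on seven variables $(q^-,q,a,b,e,x,y)$. The variable $x$ stores a word and $y$ stores its length. Write $p=m(a,b)$. All the assignments below are simultaneous, and the variables not mentioned are unchanged.

\medskip
\noindent{\bf Reading step.} If $q\leq y<1$, then
\[
(q^-,q):=(q,m(q,1)),\qquad
(a,b,e):=\begin{cases}(a,p,b)&\text{if }x\leq p,\\ (p,b,m(b,e))&\text{if }x>p.\end{cases}
\]
We say that the digit read is $0$ in the first case and $1$ in the second.

\medskip
\noindent{\bf Reset step.} Otherwise $(q^-,q,a,b,e):=(0,0,0,1,0)$. In the first circuit we also set
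\[
(x,y):=\big(m(a,p),\ m(q^-,q)\big).
\]
In the second circuit we set instead
\[
(x,y):=\begin{cases}\big(m(b,m(b,e)),\ m(q^-,q)\big)&\text{if }b\leq e,\\ \big(0,\ m(q,m(q,1))\big)&\text{if }b>e.\end{cases}
\]

These rules are nested selections. Their comparisons are $q\leq y$, $1\leq y$, $x\leq p$ and, in the second circuit, $b\leq e$. We add to the second circuit a selection with the comparison $x\leq m(0,1)$, whose result is not used. Write $\xi(x,y)=(0,0,0,1,0,x,y)$.

\begin{Lemma}\label{pass}
For both circuits, every orbit in $[0,2]^7$ reaches a point $\xi(x,y)$ with $y<1$. If $q_{n-1}\leq y<q_n$, it then reads a word $w$ of length $n$ and makes a reset step. For the first circuit the result is $\xi(x_w,y_n)$. For the second it is $\xi(x_{w^+},y_n)$ if $w\neq1^n$, and $\xi(0,y_{n+1})$ if $w=1^n$.
\end{Lemma}

\begin{proof}
Reading cannot last forever, because $y<1$ is fixed while $q$ tends to $1$. So the orbit reaches some $\xi(x,y)$. If $y\geq1$, the next step is another reset, which gives $y=0$ in the first circuit and $y=y_1$ in the second.

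From $\xi(x,y)$ with $q_{n-1}\leq y<q_n$ there are exactly $n$ reading steps. After them, $(q^-,q)=(q_{n-1},q_n)$ and $[a,b]=I_w$.

We claim that, after a word $w'$ has been read, $[b,e]=I_{(w')^+}$ if $w'$ contains a $0$, and $e<b=1$ otherwise. This holds for the empty word. Reading $0$ makes $[b,e]$ equal to $I_{w'1}$. Reading $1$ replaces $I_{(w')^+}$ by $I_{(w')^+0}$ in the first case, and preserves $e<b=1$ in the second. The claim follows by induction, and the reset rules give the stated points.
\end{proof}

From $\xi(x_w,y_{|w|})$ the word read is $w$, and from $\xi(0,y_n)$ it is $0^n$. Lemma \ref{pass} thus gives the global dynamics of both maps.
\begin{itemize}
\item For the first circuit, $\xi(x_w,y_{|w|})$ is periodic with least period $|w|+1$. These cycles are distinct, and every orbit lands on one of them.
\item For the second circuit, the orbit of $\xi(0,y_1)$ reads all the nonempty words in order. Every orbit has a common tail with it.
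\end{itemize}

\begin{Lemma}\label{absorb}
These cycles, and the orbit of $\xi(0,y_1)$ for the second circuit, are absorbing.
\end{Lemma}

\begin{proof}
Along these orbits all the variables belong to $[0,1]$. The value $y=y_n$ differs from $1$ and from every $q_j$. The point $p$ is the cut point of $I_{w'}$ for a prefix $w'$ of the current word $w$. The value $x$ is $0$ or is interior to $I_{w0}$, so it differs from $p$ and from $m(0,1)$. Finally, $b\neq e$ by the claim in the previous proof. All the points are therefore clean.

Near a clean point the comparisons are constant and $F_m$ is continuous. So sufficiently near points make the same comparisons through the next two resets. After the first reset they can differ only in $x$ and $y$. These two variables act on the others only through the comparisons, and they are overwritten by the second reset. The corresponding iterate is thus constant on a neighborhood.
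\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal N_1$ and $\mathcal N_2$ be the networks given by Theorem \ref{real} for the two circuits, and take the smaller of the two values of $\eps$. Part 3) is Theorem \ref{real} e).

\medskip
\noindent{\bf Part 1).} By Theorem \ref{real} c), the cycle of $\xi(x_w,y_{|w|})$ is the code of a periodic orbit $\mathcal L_w$ of least period $(|w|+1)\Lambda$. These orbits are distinct because their codes are. They are limit cycles by d) and Lemma \ref{absorb}. By a), b) and Lemma \ref{pass}, every non-exceptional orbit is asymptotic to one of them.

\medskip
\noindent{\bf Part 2).} In the same way, a tail of the orbit of $\xi(0,y_1)$ is the code of a stable orbit, and every non-exceptional orbit is asymptotic to it.

The readout of the comparison $x\leq p$ reproduces the digits read, and it is silent at the reset steps. Up to finitely many terms, its sequence of spike counts is the concatenation of the blocks $w0$, where $w$ runs in order through all the nonempty words. The concatenation of the words $w$ themselves is normal, that is, each block of length $j$ has asymptotic frequency $2^{-j}$. This is Champernowne's theorem \cite{Ch} in base two. The inserted zeros have density zero, so they do not change these frequencies.

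The readout of $x\leq m(0,1)$ fires exactly in the rounds whose current word begins with $1$. The words of length $n$ occupy $(n+1)2^n$ rounds. The readout is silent in the first half of these rounds and fires in each round of the second half. All the shorter words together occupy $(n-1)2^n$ rounds. Hence the proportion of rounds with a spike tends to $1/2$ along the ends of these groups, and to $1/3$ along their midpoints. It is monotone between these instants, and each round lasts $\Lambda$. This gives the two limits in the theorem. In particular, no non-exceptional orbit is periodic. \qed

\section{Conclusion}

In the continuous time IF model with a lower bound on the potential, inhibition does not force periodic behavior, even for generic parameters. On suitable graphs, a finite network can hold every binary word as a limit cycle, with $2^n$ cycles of period $(n+1)\Lambda$. It can also have no periodic orbit, and produce from every initial state a spike sequence with the statistics of a fair coin. These properties need no symmetry and no exact relation between the parameters of the neurons or the existing synapses.

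The networks are large, and the tolerance $\eps$ is small. The perturbations are fixed in time, so we make no claim about noise. The restriction $\alpha>-\theta$ is used only to start the clock. The exact cancellation in the rings relies on the absent synapses, on the absence of transmission delays, and on inhibition strong enough to reach the lower bound. Our results do not decide what happens when one of these features is removed, nor how frequent such dynamics is among random graphs.

\section{Appendix: Technical proofs}

\subsection{Proof of Lemma \ref{cont}}\label{appcont}

There are finitely many firing instants in $[0,t]$, and the flow between them is continuous. It is enough to cross one of these instants. Let $J$ be the set of the neurons which fire at it. By hypothesis, no synapse joins two neurons of $J$. On a nearby orbit, each neuron of $J$ therefore fires exactly once near this instant, and no other neuron fires.

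Let $i\notin J$. If $i$ receives a strong synapse from $J$, its potential is near $\alpha$ after these spikes, whatever their order. Otherwise it receives at most one of them, and the jump is a continuous function of its potential. In both cases the state shortly after the instant depends continuously on the state shortly before it. \qed

\subsection{Proof of Proposition \ref{clock}}\label{appclock}

We write $o(1)$ for a quantity which tends to $0$ with $(\omega,\eps)$, uniformly over the orbits, when $k$ and the $\zeta_i$ are fixed.

\medskip
\noindent{\bf Step 1: the pacemaker.} The spikes received by $R$ have size $o(1)$, and they are separated by at least $K-o(1)$. So $R$ fires at infinitely many times $r_n$, and $r_{n+1}-r_n=K+o(1)$. We also have $r_{n+1}-r_n\geq P_R$.

\medskip
\noindent{\bf Step 2: choice of the $\zeta_i$.} Put $\mu=(\beta-\theta)/\beta\in(0,1)$. During a time $K$, the homogeneous flow takes $V$ to $\theta+\mu V$. Consider a homogeneous counter which is at $\alpha$ just after a spike of $R$, and suppose that $R$ has period $K$. As long as the counter does not fire, its potentials just after the spikes of $R$ satisfy
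\[
Y_0=\alpha,\qquad Y_{j+1}=\mu Y_j+\zeta .
\]
It does not fire in the next period if $Y_j<0$, and it fires strictly inside that period if $Y_j>0$. Solving the recursion shows that $Y_j$ has the sign of
\[
\zeta-\zeta^{(j)},\qquad\text{where}\quad \zeta^{(j)}=\frac{|\alpha|(1-\mu)\mu^j}{1-\mu^j}\quad(j\geq1).
\]
The numbers $\zeta^{(j)}$ decrease to $0$. Put $\ell_0=k-1$ and $\ell_i=k-2$ for $i\geq1$, and choose $\zeta_i\in(\zeta^{(\ell_i)},\zeta^{(\ell_i-1)})$. Then $Y_{\ell_i-1}<0<Y_{\ell_i}<\zeta_i$.

The \emph{advance} $\delta_i=K-T(Y_{\ell_i})$ is positive, is $O(\mu^k)$, and increases strictly with $\zeta_i$. We choose the $\zeta_i$ so that the advances are pairwise distinct. The inequalities above are strict and finite in number. By continuity, the perturbed network satisfies:

\begin{itemize}
\item[(A)] If $S_i$ is at $\alpha$ at time $r_n$ and then receives spikes only from $R$, its next spike occurs at $r_{n+\ell_i+1}-\delta_i+o(1)$, strictly before $r_{n+\ell_i+1}$.
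\end{itemize}

Since $|\alpha|<\theta$, there is $\delta_*>0$, independent of $k$, such that the following holds for large $k$ and small $\eps$:

\begin{itemize}
\item[(B)] If a counter fires or is restarted in $(r_n-\delta_*,r_n)$, then it is at $\alpha$ at time $r_n$.
\end{itemize}

Indeed, for small $\delta_*$ its potential just before $r_n$ is less than $(\theta-|\alpha|)/2$, and it then drops by nearly $\theta$. We take $k$ so large that all the advances are smaller than $\delta_*/2$.

\medskip
\noindent{\bf Step 3: the counter $S$.} The flow and the jumps preserve the order of potentials. By comparison with (A), the neuron $S$ fires infinitely often.

Just after any spike of $R$, the potential of $S$ is at most $\zeta_0+\eps$. So a proper spike of $S$ precedes a spike of $R$ by at most $O(\mu^k)+o(1)$, which is less than $\delta_*$. By (B) and (A), from its first proper spike on, $S$ fires exactly once every $k$ spikes of $R$, with advance $\delta_0+o(1)$. In particular, an orbit is non-exceptional if and only if it has a proper spike.

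Suppose that $P_S<P_R$. If $S$ and $R$ fire together, the next spike of $S$ comes strictly before that of $R$, and it is proper. This proves i).

\medskip
\noindent{\bf Step 4: the other counters.} Number the spikes of $R$ so that $r_0=\tau_0$. Suppose that $S_{i-1}$ fires just before $r_n$, and afterwards exactly once every $k$ spikes of $R$. At the spike of $S_{i-1}$, the neuron $S_i$ either fires or is restarted. By (B) it is at $\alpha$ at time $r_n$.

By (A) it fires next just before $r_{n+k-1}$, and by (B) it returns to $\alpha$ at that time. It cannot fire during the following period, because $Q\geq K+100$. The argument then repeats from $r_{n+k}$. By induction on $i$, after at most $k$ rounds the spikes of $S_i$ are exactly at the times $r_{nk-i}-\delta_i+o(1)$.

\medskip
\noindent{\bf Step 5: the other ticks.} Consider two consecutive counter spikes which reach $C_j$ through strong synapses. They are separated by $K+\delta_i-\delta_{i'}+o(1)$, with $i\neq i'$. The advances are distinct, so this is not a multiple of the free period $K+o(1)$ of $C_j$. Hence $C_j$ cannot fire at both instants, and at least one of the two spikes restarts it.

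Since $Q\geq K+100$, the following counter spikes keep it silent, up to that of $C_a$. By the choice of its weak synapse, it then fires near its nominal time $j$. The error is $O(\mu^k)+o(1)$, by Lemma \ref{kick} when the weak synapse is present. The next counter spike comes nominally between $1$ and $K-1$ units later. It restarts $C_j$ before a second spike, and the cycle repeats.

Finally, $r_{nk+i}=\tau_n+iK+o(1)$ for $|i|\leq3k$. Taking $k$ large, and then $\omega$ and $\eps$ small, makes all the errors less than $1/10$. This proves ii).

Each counter spike is a continuous function of the spikes of $R$ since the counter was last at $\alpha$, and there are at most $k$ of them. Each other tick is a continuous function of at most two counter spikes in the preceding $Q+K+1$ units of time. These functions commute with translations, which proves iii). \qed

\end{document}
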